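# A Compactness Proof of Global Convergence for a Three-Dimensional Subspace Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huo, Yang, Wang and Yao proved that their subspace conjugate gradient algorithm TSCG satisfies $\liminf\|g_k\|=0$ when the objective function is continuously differentiable and bounded below, and its gradient is Lipschitz continuous on a bounded initial level set. We give a short proof of this theorem that estimates no cofactor, eigenvalue or direction length. The angle between the search direction and the negative gradient is unchanged by three independent rescalings of the data. The rescaled data lie in a compact set, on which strict descent is automatically uniform. Boundedness of the level set is not needed, but the resulting constant is not explicit. A separate short argument gives $\lim\|g_k\|=0$ under the same assumptions.

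**Keywords:** conjugate gradient method; subspace minimization; angle condition; scale invariance; global convergence

## 1. Introduction

Conjugate gradient methods keep only a few vectors in memory, which suits them to large instances of the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

with $f$ continuously differentiable. They move along search directions $d_k$ with step sizes $\alpha_k>0$:

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k\ge0. \tag{2}$$

We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. All norms are Euclidean.

The step sizes considered here satisfy the generalized Wolfe conditions of Liu and Liu [1],

$$f_{k+1}\le f_k+\eta_k+\delta g_k^Ts_k, \tag{3}$$

$$g_{k+1}^Ts_k\ge\sigma g_k^Ts_k, \tag{4}$$

where $0<\delta<\sigma<1$. The term $\eta_k$ is defined through the averages of Zhang and Hager [2]. Starting from $C_0=f_0$ and $Q_0=1$, and with any weights $\tau_k\in[0,1]$, put

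$$Q_{k+1}=\tau_kQ_k+1,\qquad C_{k+1}=\frac{\tau_kQ_kC_k+f_{k+1}}{Q_{k+1}}, \tag{5}$$

$$\eta_0=0,\qquad \eta_k=\min\Big\{\frac1{k\lg(k/n+12)},\ C_k-f_k\Big\}\quad(k\ge1). \tag{6}$$

Yuan and Stoer [3] chose $d_{k+1}$ to minimize a quadratic model on $\mathrm{Span}\{g_{k+1},s_k\}$. Dai and Kou [4] supplied a Barzilai–Borwein estimate for the unknown entry of that model. Andrei [5] and Li, Liu and Liu [6] worked with three spanning vectors. In this line of work, Huo, Yang, Wang and Yao [7] introduced the algorithm TSCG, whose subspace is

$$\mathrm{Span}\{g_{k+1},s_k,y_k^*\},\qquad y_k^*=g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k .$$

Their main result [7, Theorem 1] is that $\liminf\|g_k\|=0$ if $f$ is bounded below and $\nabla f$ is Lipschitz continuous on the initial level set, which is assumed bounded.

Most of their proof is spent on the inequalities $g_k^Td_k\le-c_1\|g_k\|^2$ and $\|d_k\|\le c_2\|g_k\|$, each checked for four kinds of direction. The three-dimensional case requires minimizing an auxiliary bivariate quadratic, bounding the leading entry of a $3\times3$ matrix from above, bounding its determinant from below, and estimating all its cofactors. Analyses of related methods also rely on explicit estimates: Zhao, Liu and Liu [8] work from the formulas for the coefficients, and Liu, Ni, Liu and Sun [9] compute eigenvalues.

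The earlier work closest to our argument is that of Lapucci et al. [10, Section 4.2]. They rescale a $2\times2$ model matrix by the lengths of the spanning vectors, and derive the two inequalities from the hypothesis that the rescaled matrices have eigenvalues in a fixed interval $[c,c']\subset(0,\infty)$. To apply their criterion to TSCG, one would have to extend it to order three, prove those eigenvalue bounds, and treat the Hestenes–Stiefel direction separately.

We use the same normalization, but apply it to the whole rule that produces the direction. For TSCG this makes the estimates unnecessary: it is enough to check that each direction is a strict descent direction, and compactness does the rest. Compactness is a classical tool in convergence theory [11]. The passage from an angle condition to convergence is Zoutendijk's standard argument [12, Theorem 3.2], which we write out in full; see [13] for a general study of additive terms such as $\eta_k$. Our contribution is the replacement of the direction estimates by Lemma 2. No lemma of [7] is assumed.

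Section 2 recalls the search directions. Section 3 states the algorithm and proves the angle condition. Section 4 proves convergence, and Section 5 concludes.

## 2. Search Direction and Step Size

This section contains only definitions, taken from [7] and put in matrix form.

### 2.1. Direction Choice Model

To describe $d=d_{k+1}$, abbreviate

$$g=g_{k+1},\qquad s=s_k,\qquad y=y_k,\qquad z=y_k^*,\qquad p=s^Ty .$$

The formulas involve constants $\xi_1,\xi_2,\xi_3>0$ and $\xi_4\in[0,1)$. They also involve an adaptive parameter $\zeta=\zeta_k$, about which we need only know that $\zeta\in[1.2,1.75]$. Both subspace directions have the form

$$d=-VD^{-1}V^Tg,\qquad D=\begin{pmatrix}\rho&b^T\\ b&M\end{pmatrix}, \tag{7}$$

where the columns of $V$ are the spanning vectors.

**Situation I: three vectors.** Put

$$q=\frac{(y^Tz)^2}{p}+\max\Big\{\frac{(y^Tz)^2}{p},\,0.1\|z\|^2\Big\},\qquad w=\zeta\,\frac{(g^Tz)\|y\|^2}{p},$$

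$$K=\|g\|^2\max\Big\{\frac{\|y\|^2}{p},\,\frac{4\|y\|^4\|z\|^2}{qp^2}\Big\}.$$

The direction is (7) with

$$V=(g,s,z),\quad M=\begin{pmatrix}p&y^Tz\\ y^Tz&q\end{pmatrix},\quad b=\begin{pmatrix}g^Ty\\ w\end{pmatrix},\quad \rho=\zeta\max\{b^TM^{-1}b,\,K\}. \tag{8}$$

Here $b^TM^{-1}b$ is the number $n_k$ of [7, (19)], and [7, (12)] is the cofactor expansion of $-D^{-1}V^Tg$. This direction is selected when

$$\xi_1\le\frac p{\|s\|^2}\le\frac{\|y\|^2}p\le\xi_2 \tag{9}$$

and

$$z\ne0,\qquad \xi_3\le\frac{\|s\|^2}{\|g\|^2},\qquad \xi_1\le\frac q{\|z\|^2},\qquad \frac{4\|y\|^4\|z\|^2}{qp^2}\le\xi_2. \tag{10}$$

**Situation II: two vectors.** When (9) holds and (10) fails, the direction is (7) with

$$V=(g,s),\qquad M=p,\qquad b=g^Ty,\qquad \rho=\zeta\,\frac{\|g\|^2\|y\|^2}p. \tag{11}$$

When (9) fails, the Hestenes–Stiefel direction

$$d=-g+\frac{g^Ty}p\,s \tag{12}$$

is selected, provided that

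$$p\ge\xi_1\|s\|^2,\qquad |(g^Ty)(g^Ts)|\le\xi_4\,p\,\|g\|^2. \tag{13}$$

**Situation III: one vector.** In the remaining cases, and at every restart, $d=-g$.

### 2.2. Selection of Step Size

Particular trial step sizes and restart tests are prescribed in [7]. Our proof allows any $\alpha_k>0$ satisfying (3) and (4), and restarts at any iterations, so we do not reproduce them.

**Remark 1.** We read a few misprints of [7] as its own proofs require. The first term on the right of [7, (7)] is $f(x_k)$. The entries $q_k$ and $w_k$ are those of [7, (14), (16)]. The factor in [7, (27)] is $\zeta_k$, and the parameter in [7, (30)] is $\beta_k^{HS}$. The weights $\tau_k$ share the symbol $\eta_k$ with (6) in that paper.

## 3. The Algorithm and Descent Property

### 3.1. The Algorithm

As usual in an asymptotic analysis, the stopping tolerance is set to zero.

**Algorithm 1 (TSCG [7]).**

1. Choose $x_0$, and set $d_0=-g_0$, $C_0=f_0$, $Q_0=1$, $\eta_0=0$, $k=0$. Stop if $g_0=0$.
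2. Find $\alpha_k>0$ such that the point (2) satisfies (3) and (4). Stop if $g_{k+1}=0$.
3. Form $d_{k+1}$ as in Section 2.1.
4. Obtain $Q_{k+1}$, $C_{k+1}$, $\eta_{k+1}$ from (5) and (6), increase $k$ by one, and return to Step 2.

### 3.2. Descent Properties of the Search Direction

The hypotheses on $f$ are those of [7], except that the level set may be unbounded.

**Assumption 1.** $f$ is continuously differentiable and bounded below on $\mathbb R^n$.

**Assumption 2.** For some $L>0$, we have $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$ for all $x,x'$ in $\Theta=\{x:f(x)\le f_0\}$.

In the next two lemmas we regard (8), (11) and (12) as three *rules*, each computing $d$ from the data $(g,s,y,z,\zeta)$. The four vectors are independent variables, with no relation to $f$ or to one another. Call the data *admissible* for a rule if

$$g\ne0,\qquad s\ne0,\qquad s^Ty\ge\xi_1\|s\|^2,\qquad 1.2\le\zeta\le1.75,$$

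and if, in addition, $z\neq0$ for rule (8), and (13) holds for rule (12). By (9), (10) and (13), the algorithm applies a rule only to admissible data.

**Lemma 1.** *On its admissible data, each rule is well defined and continuous, and gives $g^Td<0$.*

**Proof of Lemma 1.** Admissibility gives $p>0$, and hence $y\ne0$. For rule (12), condition (13) gives $g^Td\le-(1-\xi_4)\|g\|^2<0$.

For the other two rules, $M$ is positive definite and $\rho>b^TM^{-1}b$. In (8) this follows from $\det M\ge0.1\,p\|z\|^2>0$, $K>0$ and $\zeta>1$. In (11) it follows from $\zeta>1$ and the Cauchy–Schwarz inequality. By the Schur complement criterion, $D$ is positive definite. The vector $V^Tg$ has first entry $\|g\|^2\ne0$, so

$$g^Td=-(V^Tg)^TD^{-1}(V^Tg)<0 .$$

Each rule is continuous because its denominators, which are among $p$, $q$, $\det M$ and $\det D$, are positive. $\square$

**Lemma 2.** *For every $L>0$ there is $\kappa\in(0,1]$ such that each rule, applied to admissible data with $\|y\|\le L\|s\|$, gives*

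$$-g^Td\ge\kappa\|g\|\,\|d\|. \tag{14}$$

**Proof of Lemma 2.** Fix a rule. If it does not involve $z$, let $z$ be any unit vector. For $t_1,t_2,t_3>0$, consider the rescaling

$$(g,s,y,z)\longmapsto(t_1g,\ t_2s,\ t_2y,\ t_3z).$$

It preserves admissibility and the inequality $\|y\|\le L\|s\|$. We claim that it multiplies $d$ by $t_1$.

For (12) this is immediate. In (8), the entries $p$, $y^Tz$, $q$ of $M$ are multiplied by $t_2^2$, $t_2t_3$, $t_3^2$, and the entries $g^Ty$, $w$ of $b$ by $t_1t_2$, $t_1t_3$. Thus $b^TM^{-1}b$ is multiplied by $t_1^2$, as are $K$ and $\rho$. In other words,

$$V\mapsto VT,\qquad D\mapsto TDT,\qquad T=\mathrm{diag}(t_1,t_2,t_3).$$

The same holds for (11) with $T=\mathrm{diag}(t_1,t_2)$. In both cases $VD^{-1}V^T$ is unchanged, which proves the claim.

The ratio $-g^Td/(\|g\|\|d\|)$ is therefore unchanged by rescaling, and we may assume that

$$\|g\|=\|s\|=\|z\|=1,\qquad \|y\|\le L,\qquad s^Ty\ge\xi_1,\qquad 1.2\le\zeta\le1.75 .$$

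These conditions, together with (13) in the case of rule (12), define a compact set of admissible data. By Lemma 1, the ratio is continuous and positive on this set, so it has a positive lower bound there. Let $\kappa$ be the least of the three bounds and $1$. $\square$

Since $\kappa\le1$, the direction $d=-g$ also satisfies (14).

## 4. Convergence Analysis

It remains to keep the iterates in $\Theta$, where Lemma 2 applies, and to measure the progress of one step.

**Lemma 3.** *Under Assumptions 1 and 2, Algorithm 1 is well defined, and there is $c>0$ such that every step satisfies $f_k\le C_k\le f_0$ and*

$$f_{k+1}\le f_k+\eta_k-c\|g_k\|^2. \tag{15}$$

**Proof of Lemma 3.** Take $\kappa$ from Lemma 2. We show by induction that $f_k\le C_k\le f_0$ and that $d_k$ is a descent direction satisfying (14) with $g=g_k$. Both statements hold for $k=0$.

Suppose they hold for $k$. Then $0\le\eta_k\le C_k-f_k$. A continuously differentiable function that is bounded below admits, along any descent direction, a step satisfying (3) and (4) with $\eta_k$ replaced by $0$ [12, Lemma 3.1]. So Step 2 can be carried out. For any accepted step, (3) gives $f_{k+1}\le C_k$. Since $C_{k+1}$ is a convex combination of $f_{k+1}$ and $C_k$,

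$$f_{k+1}\le C_{k+1}\le C_k\le f_0 .$$

Hence $x_k,x_{k+1}\in\Theta$ and $\|y_k\|\le L\|s_k\|$. Unless the algorithm stops, Lemmas 1 and 2 now apply to $d_{k+1}$, which completes the induction.

From (4) and (14),

$$L\|s_k\|^2\ge y_k^Ts_k\ge-(1-\sigma)g_k^Ts_k\ge(1-\sigma)\kappa\|g_k\|\|s_k\| .$$

Thus $\|s_k\|\ge(1-\sigma)\kappa\|g_k\|/L$, and (14) gives $-g_k^Ts_k\ge(1-\sigma)\kappa^2\|g_k\|^2/L$. Inserting this in (3) yields (15) with $c=\delta(1-\sigma)\kappa^2/L$. $\square$

**Theorem 1** ([7, Theorem 1])**.** *Under Assumptions 1 and 2, TSCG either stops at a stationary point or satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0 .$$

**Proof of Theorem 1.** Otherwise, there is $\gamma>0$ with $\|g_k\|\ge\gamma$ for all large $k$. By (6), $\eta_k\le1/k$, so (15) gives $f_{k+1}\le f_k-c\gamma^2/2$ for all large $k$. Then $f_k\to-\infty$, contrary to Assumption 1. $\square$

This completes the proof of the theorem of [7]. In particular, the algorithm terminates for every positive stopping tolerance.

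We add a supplement that is not needed for Theorem 1. For their own line search, Zhang and Hager [2] obtain a full limit when the weights stay bounded away from $1$. Here the bound $\eta_k\le1/k$ makes that restriction unnecessary.

**Theorem 2.** *Under Assumptions 1 and 2, and for any weights $\tau_k\in[0,1]$, TSCG either stops at a stationary point or satisfies $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof of Theorem 2.** Suppose the algorithm does not stop. Put

$$a_k=C_k-f_{k+1},\qquad r_k=C_k-C_{k+1},\qquad A=f_0-\inf f .$$

Lemma 3 and (6) give $c\|g_k\|^2\le a_k\le A$, so it suffices to show that $a_k\to0$. By (5), $Q_{k+1}\le k+2$, and therefore

$$r_k=\frac{a_k}{Q_{k+1}}\ge\frac{a_k}{k+2}.$$

Since $C_k\ge\inf f$, the series $\sum r_k$ converges, which forces $\liminf a_k=0$. Moreover, (15) gives

$$a_k-a_{k+1}=r_k+f_{k+2}-f_{k+1}\le r_k+\frac1{k+1}.$$

Consequently,

$$a_k^2-a_{k+1}^2\le2a_k(a_k-a_{k+1})\le2Ar_k+\frac{2a_k}{k+1}\le(2A+4)r_k .$$

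Sum from $k$ to $m-1$, and let $m\to\infty$ along a subsequence on which $a_m\to0$. We obtain $a_k^2\le(2A+4)\sum_{j\ge k}r_j$, and the right side tends to zero. $\square$

## 5. Conclusions and Prospect

For a continuously differentiable function that is bounded below and has a Lipschitz gradient on the initial level set, the convergence of TSCG rests on two properties of its direction rules. They give strict descent, and they are continuous and invariant under rescalings that bring the data into a compact set.

The proof also shows which selection tests matter. Of (9) and (10), it uses only $s^Ty\ge\xi_1\|s\|^2$ and $z\ne0$, so the other tests can be dropped without affecting either theorem. The formula for $y_k^*$ plays no role.

Unlike the estimates in [7], compactness gives no numerical value for $\kappa$. The constant can nevertheless be chosen to depend only on $L$, $\xi_1$ and $\xi_4$, and not on $n$: the ratio in Lemma 2 is determined by $\zeta$ and the inner products of four vectors, so it is enough to bound it in $\mathbb R^4$. We have not examined whether the conic, tensor and regularized variants of subspace minimization admit a similar compact normalization.

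## References

1. Liu, H.; Liu, Z. An efficient Barzilai–Borwein conjugate gradient method for unconstrained optimization. *J. Optim. Theory Appl.* **2019**, *180*, 879–906.
2. Zhang, H.; Hager, W.W. A nonmonotone line search technique and its application to unconstrained optimization. *SIAM J. Optim.* **2004**, *14*, 1043–1056.
3. Yuan, Y.X.; Stoer, J. A subspace study on conjugate gradient algorithms. *Z. Angew. Math. Mech.* **1995**, *75*, 69–77.
4. Dai, Y.H.; Kou, C.X. A Barzilai–Borwein conjugate gradient method. *Sci. China Math.* **2016**, *59*, 1511–1524.
5. Andrei, N. An accelerated subspace minimization three-term conjugate gradient algorithm for unconstrained optimization. *Numer. Algorithms* **2014**, *65*, 859–874.
6. Li, M.; Liu, H.; Liu, Z. A new subspace minimization conjugate gradient method with nonmonotone line search for unconstrained optimization. *Numer. Algorithms* **2018**, *79*, 195–219.
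7. Huo, J.; Yang, J.; Wang, G.; Yao, S. A class of three-dimensional subspace conjugate gradient algorithms for unconstrained optimization. *Symmetry* **2022**, *14*, 80.
8. Zhao, T.; Liu, H.; Liu, Z. New subspace minimization conjugate gradient methods based on regularization model for unconstrained optimization. *Numer. Algorithms* **2021**, *87*, 1501–1534.
9. Liu, Z.; Ni, Y.; Liu, H.; Sun, W. A new subspace minimization conjugate gradient method for unconstrained minimization. *J. Optim. Theory Appl.* **2024**, *200*, 820–851.
10. Lapucci, M.; Liuzzi, G.; Lucidi, S.; Pucci, D.; Sciandrone, M. A globally convergent gradient method with momentum. *arXiv* **2024**, arXiv:2403.17613.
11. Zangwill, W.I. *Nonlinear Programming: A Unified Approach*; Prentice-Hall: Englewood Cliffs, NJ, USA, 1969.
12. Nocedal, J.; Wright, S.J. *Numerical Optimization*, 2nd ed.; Springer: New York, NY, USA, 2006.
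13. Grapiglia, G.N.; Sachs, E.W. A generalized worst-case complexity analysis for non-monotone line searches. *arXiv* **2019**, arXiv:1911.06072.
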